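\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,booktabs,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\sgn}{sgn}
\def\I{\mathcal{I}}
\def\AG{\textsc{ag}}
\def\RE{\textsc{re}}
\def\NA{\textsc{na}}

\begin{document}

\title{Crowd-MECS Revisited: A Short Proof of the Equilibrium Theorem for Mobile Edge Caching and Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In crowdsourced mobile edge caching and sharing (Crowd-MECS), a content provider rewards edge devices (EDs) for caching a content and passing it on to other EDs. Jiang \emph{et al.} proved that the resulting non-atomic game among the EDs has a unique equilibrium, and they located it in six parameter regimes. In their setting the EDs' types are uniformly distributed, the reward covers the transmission cost, and the price plus that cost is below the largest valuation. This paper gives a short, self-contained proof of their whole theorem. A larger sharing benefit enlarges the set of EDs who want to cache and shrinks the set who want to request. This fact yields existence, uniqueness, and a sign rule that compares the equilibrium benefit with any nonnegative number. The six regimes follow by evaluating the rule at their end points. Existence, uniqueness and the sign rule hold for any joint density of types under which a positive fraction of EDs value the content above its price plus the transmission cost.
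\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

\IEEEPARstart{A}{s} mobile traffic grows, a content provider (CP) can save delivery cost by letting edge devices (EDs) store popular contents and serve one another. Caching is costly, so the EDs must be paid for it. To choose the payment, the CP needs to predict how the EDs will respond.

Jiang \emph{et al.} in \cite{mecs} modeled this problem as a two-stage game, called Crowd-MECS (see \cite{icc} for the conference version). In Stage I the CP announces a revenue sharing ratio. In Stage II each ED becomes an \emph{agent} who caches and shares, a \emph{requester} who only consumes, or an \emph{alien} who stays out. Their main theorem \cite[Theorem 1]{mecs} says that Stage II has a unique equilibrium, and it places the agents' equilibrium sharing benefit in an explicit interval in each of six regimes. Its proof divides a fixed-point equation into six pieces, decides on each piece whether a polynomial has a root, and then checks that the resulting conditions fit together.

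Several other works are close to this one. Jiang, Gao, Duan, and Huang in \cite{sensing} had earlier used three similar roles, and the same reduction to a scalar fixed point, for mobile crowdsensing. Later studies of edge caching and sharing include the evolutionary game of Li \emph{et al.} in \cite{evolution} and the joint framework in \cite{joint}.\footnote{We have consulted only the abstracts of \cite{icc} and \cite{joint}. The proof in \cite{mecs} is the only earlier proof of the theorem that we know. Its results and equations are numbered here as in the arXiv version.} Jacquot and Wan in \cite{jw} proved general uniqueness results for non-atomic games that are monotone over all pairs of strategy profiles. Crowd-MECS lacks that property when sharing is profitable (see Section~\ref{sec:comparison}).

\subsection{Solution and Contribution}

We study the fixed-point equation of \cite{mecs} on its whole domain at once. The underlying principle is classical: a continuous nonincreasing response crosses the diagonal exactly once. It is familiar, for example, from ``avoid the crowd'' behavior in queueing games \cite[Sec.~1.1.6]{hh}. The model, the fixed-point equation, the area formulas and the thresholds all come from \cite{mecs}, and we derive again every formula that we use. Our contributions are the following.

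\begin{itemize}
\item \emph{Existence and Uniqueness without Cases:} We show by inclusion of sets that the classical principle applies to Crowd-MECS. This covers every reward that pays for the transmission, and every type density under which a positive fraction of EDs prefer requesting to staying out (Proposition~\ref{prop:sign}).
\item \emph{One Rule for All Six Regimes:} The same argument tells on which side of a given number the equilibrium benefit lies. For uniform types, this gives the full statement of \cite[Theorem 1]{mecs} (Theorem~\ref{thm:main}).
\end{itemize}

Sections~\ref{sec:model} and~\ref{sec:game} recall the model and the game. Section~\ref{sec:analysis} states the results, Section~\ref{sec:comparison} compares the two proofs, and Section~\ref{sec:conclusion} concludes. The proofs are in the two appendices.

\section{System Model}\label{sec:model}

\subsection{CP Model}
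One CP sells a content at a price $p>0$ to a continuum of EDs. Whenever an agent serves a requester, the CP passes a fraction $\eta$ of the price to that agent. Requests that the agents cannot serve are served by the CP.

\subsection{ED Model}
An ED has a type $(w,c)\in[0,1]^2$, where $w$ is her valuation of the content and $c$ is her caching cost. Types follow a probability distribution with a density, and $|S|$ denotes the probability of a set $S$ of types. In \cite{mecs} the distribution is uniform, so that $|S|$ is the area of $S$. Each upload or download costs $s\ge 0$, and an agent can serve at most $B>0$ requesters. We abbreviate
\begin{equation}
a=p+s,\qquad r=\eta p-s.
\end{equation}
Thus $a$ is the total cost of obtaining the content, and $r$ is an agent's net reward per request served. Throughout, we assume
\begin{equation}\label{eq:standing}
a<1,\qquad s/p\le\eta\le1,
\end{equation}
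so that $0\le r\le p-s$.\footnote{The range of $\eta$ is the one covered by \cite[Theorem 1]{mecs}. The condition $p+s<1$ is implicit in that theorem, whose thresholds divide by $1-p-s$ and take its square root.}

\section{Stage II Game Formulation}\label{sec:game}

\subsection{Strategy Profile and Payoffs of EDs}
Fix the CP's Stage I decision $\eta$. A strategy profile is a measurable assignment of a role $z_{wc}\in\{\AG,\RE,\NA\}$ (agent, requester, alien) to every type. Let $\I_{\AG}$ and $\I_{\RE}$ be its sets of agents and requesters. Requests are spread evenly over the agents, so each agent earns the \emph{sharing benefit} \cite[Eq.~(8)]{mecs}
\begin{equation}\label{eq:benefit}
\Psi=r\cdot\min\left\{B,\frac{|\I_{\RE}|}{|\I_{\AG}|}\right\}.
\end{equation}
A ratio with denominator zero is read as $+\infty$.\footnote{The value given to $0/0$ is immaterial. A profile in which almost everyone is an alien cannot be an equilibrium when $|\{w>a\}|>0$, because those types prefer requesting.} The payoffs of a type-$(w,c)$ ED are
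\begin{equation}\label{eq:payoffs}
\begin{aligned}
\Pi_{wc}(\AG)&=w-a-c+\Psi,\\
\Pi_{wc}(\RE)&=w-a,\\
\Pi_{wc}(\NA)&=0.
\end{aligned}
\end{equation}

\subsection{Equilibrium Definition}
A single ED has measure zero, so her choice does not affect~$\Psi$.

\begin{definition}[EDs' Equilibrium]\label{def:eq}
A strategy profile is a (Wardrop) equilibrium if the role of every type maximizes her payoff in \eqref{eq:payoffs}, where $\Psi$ is the benefit \eqref{eq:benefit} generated by that profile.
\end{definition}

\section{EDs' Equilibrium Analysis in Stage II}\label{sec:analysis}

We first describe how the EDs respond to a trial value of the sharing benefit. We then treat general type densities, and finally specialize to the uniform one.

\subsection{Best Response Analysis}
Put a trial value $x\ge0$ in place of $\Psi$ in \eqref{eq:payoffs}. The types who strictly prefer to be agents, and those who strictly prefer to be requesters, have the shares
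\begin{align}
A(x)&=\bigl|\{(w,c): c<x,\ w>a+c-x\}\bigr|,\label{eq:A}\\
R(x)&=\bigl|\{(w,c): c>x,\ w>a\}\bigr|.\label{eq:R}
\end{align}
The corresponding \emph{load} of an agent is
\begin{equation}\label{eq:load}
\ell(x)=\min\{B,\ R(x)/A(x)\}.
\end{equation}
None of these three functions depends on $\eta$.

\subsection{EDs' Equilibrium Analysis}
The next proposition gives both the equilibrium and the means of locating it. Here $\sgn$ takes the values $-1$, $0$, and $1$.

\begin{proposition}[Sign Rule]\label{prop:sign}
Assume \eqref{eq:standing}, and let the types have any density with $|\{w>a\}|>0$. Then an EDs' equilibrium exists, and it is unique up to a null set of types. Its sharing benefit $\Psi^*$ lies in $[0,rB]$ and satisfies
\begin{equation}\label{eq:sign}
\sgn(\Psi^*-x)=\sgn\bigl(r\ell(x)-x\bigr)\quad\text{for all }x\ge0.
\end{equation}
\end{proposition}

Appendix~\ref{app:A} contains the proof. Intuitively, a higher expected benefit attracts agents and removes requesters, so it can only lower what each agent actually earns. Hence the equilibrium lies above $x$ exactly when agents who expect $x$ earn more than $x$.

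\subsection{General Existence and Uniqueness of EDs' Equilibrium}
For uniform types, the regimes are described by three constants from \cite{mecs}:
\begin{align}
B_0&=\frac{2(1-a)^2}{a(2-a)},\qquad
\Psi_1=\frac{1-a+Ba^2/2}{1-a+B},\\
\Psi_2&=\sqrt{(1-a)^2\bigl(1+\tfrac1B\bigr)^2+\tfrac{2(1-a)}{B}}\notag\\
&\quad-(1-a)\bigl(1+\tfrac1B\bigr).
\end{align}

\begin{theorem}[General Existence and Uniqueness \cite{mecs}]\label{thm:main}
Assume \eqref{eq:standing}, and let the types be uniform on $[0,1]^2$. Then an EDs' equilibrium exists and is unique up to a null set of types. Its sharing benefit $\Psi^*$ is located as follows. For $B>B_0$:
\begin{itemize}
\item[(a)] $\Psi^*\in[0,\Psi_2]$ if $\frac sp\le\eta\le\frac{\Psi_2}{Bp}+\frac sp$;
\item[(b)] $\Psi^*\in[\Psi_2,a]$ if $\frac{\Psi_2}{Bp}+\frac sp\le\eta\le\frac{a}{B_0p}+\frac sp$;
\item[(c)] $\Psi^*\in[a,(p-s)B]$ if $\frac{a}{B_0p}+\frac sp<\eta\le1$.
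\end{itemize}
For $B\le B_0$:
\begin{itemize}
\item[(d)] $\Psi^*\in[0,a]$ if $\frac sp\le\eta<\frac{a}{Bp}+\frac sp$;
\item[(e)] $\Psi^*\in[a,\Psi_1)$ if $\frac{a}{Bp}+\frac sp\le\eta<\frac{\Psi_1}{Bp}+\frac sp$;
\item[(f)] $\Psi^*\in[\Psi_1,(p-s)B]$ if $\frac{\Psi_1}{Bp}+\frac sp\le\eta\le1$.
\end{itemize}
\end{theorem}

Appendix~\ref{app:B} contains the proof. The six items become those of \cite[Theorem 1]{mecs} on substituting $a=p+s$, since
\[
B_0=\frac{2(1-p-s)^2}{1-(1-p-s)^2},\quad
\frac{a}{B_0p}=\frac{(p+s)^2(2-p-s)}{2p(1-p-s)^2}.
\]
Intuitively, $\Psi_1$ and $\Psi_2$ are two formulas for a single point, the benefit at which the agents' capacity just meets the demand. Comparing $B$ with $B_0$ tells on which side of $a$ this point falls.

\section{Comparison with the Original Proof}\label{sec:comparison}

Both proofs look for the zeros of $\Theta(x)=x-r\ell(x)$. In \cite[Propositions 2 and 3, Appendices B--D]{mecs}, the area formulas are substituted first. This creates two cases, four subcases and six pieces. On these pieces three linear functions, two quadratics and one cubic are tested for roots, the cubic by its derivative. The theorem is obtained by matching the non-existence conditions of one case with the existence conditions of the other.

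Here $\Theta$ is seen to be strictly increasing on $[0,\infty)$ before any area is computed. One use of the intermediate value theorem then replaces the six root tests, the non-existence statements and the matching. What remains is one integral, one linear equation and one quadratic equation. They serve only to identify the constants in the statement, and \cite{mecs} needs the same computations to define them. For non-uniform types, \cite[footnote 4]{mecs} suggests following its procedure numerically. Proposition~\ref{prop:sign} settles existence and uniqueness for all the densities it covers, including correlated ones.

The monotonicity that we use is a property of best responses. Monotonicity of the game in the sense of \cite{jw} would require $(\Psi-\Psi')(|\I_{\AG}|-|\I'_{\AG}|)\le0$ for any two profiles, and this fails whenever $r>0$. Indeed, the agent and requester shares $(\frac14,0)$ give benefit $0$, while the shares $(\frac12,\frac12)$ give a positive benefit.

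\section{Conclusion}\label{sec:conclusion}

We have derived the equilibrium theorem of Crowd-MECS, with all six regimes, from the fact that an agent's load is nonincreasing in the expected sharing benefit. We have not revisited the CP's optimization in Stage I. The argument relies on all agents receiving one common benefit. The extensions proposed in \cite{mecs}, with coupled contents or location-dependent benefits, lead to a vector of benefits and would need a further idea.

\appendices

\section{Proof of Proposition~\ref{prop:sign}}\label{app:A}
\begin{IEEEproof}
At a trial benefit $x\ge0$, two payoffs in \eqref{eq:payoffs} can tie only on the lines $c=x$, $w=a$, and $w=a+c-x$, which are null sets. So a profile of best responses to $x$ exists (break ties in a fixed order) and is unique up to a null set. It has the shares $A(x)$ and $R(x)$, and it generates the benefit $r\ell(x)$. Every profile generates a nonnegative benefit, so by Definition~\ref{def:eq} the equilibria are exactly the profiles of best responses to the zeros of
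\[
\Theta(x)=x-r\ell(x),\qquad x\ge0.
\]

As $x$ increases, the set in \eqref{eq:A} grows and the set in \eqref{eq:R} shrinks. Hence $\ell$ is nonincreasing. Since the three lines are null, $A$ and $R$ are continuous by dominated convergence. They never vanish together, because $A+R\ge|\{w>a\}|>0$. Thus $R/A$ is continuous with values in $[0,+\infty]$, and $\ell$ is continuous with values in $[0,B]$.

As $r\ge0$, it follows that $\Theta$ is continuous and strictly increasing, with $\Theta(0)\le0\le\Theta(rB)$. So $\Theta$ has exactly one zero $\Psi^*$, this zero lies in $[0,rB]$, and $\Theta(x)$ has the sign of $x-\Psi^*$. The last assertion is \eqref{eq:sign}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:B}
\begin{IEEEproof}
Since $|\{w>a\}|=1-a>0$, Proposition~\ref{prop:sign} gives existence, uniqueness, and the outer bounds $0\le\Psi^*\le rB\le(p-s)B$. It remains to apply \eqref{eq:sign} at the inner end points.

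Let $0\le x\le1$. The requesters form a rectangle, so $R(x)=(1-a)(1-x)$. Slicing the set in \eqref{eq:A} at $c=x-u$ gives
\begin{align*}
A(x)&=\int_0^x\min\{1,\,1-a+u\}\,\mathrm{d}u\\
&=\begin{cases}(1-a)x+x^2/2,& x\le a,\\ x-a^2/2,& x\ge a.\end{cases}
\end{align*}
Thus $R/A$ decreases strictly and continuously from $+\infty$ to $0$ on $[0,1]$, and it equals $B_0$ at $x=a$. Let $x_B\in(0,1)$ be the point where it equals $B$. Then $\ell(x_B)=B$, $\ell(a)=\min\{B,B_0\}$, and $x_B<a$ exactly when $B>B_0$.

If $B>B_0$, the equation $R=BA$ at $x_B<a$ reads
\[
x^2+2(1-a)(1+1/B)\,x-2(1-a)/B=0,
\]
and its only positive root is $\Psi_2$. So $x_B=\Psi_2$, and \eqref{eq:sign} gives
\begin{align*}
\sgn(\Psi^*-\Psi_2)&=\sgn(r-\Psi_2/B),\\
\sgn(\Psi^*-a)&=\sgn(r-a/B_0).
\end{align*}
With $r=\eta p-s$ and the outer bounds, this proves (a)--(c).

If $B\le B_0$, the equation $R=BA$ at $x_B\ge a$ reads
\[
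(1-a)(1-x)=B(x-a^2/2),
\]
and its root is $\Psi_1$. So $x_B=\Psi_1$, and \eqref{eq:sign} gives
\begin{align*}
\sgn(\Psi^*-a)&=\sgn(r-a/B),\\
\sgn(\Psi^*-\Psi_1)&=\sgn(r-\Psi_1/B).
\end{align*}
In the same way, this proves (d)--(f).
\end{IEEEproof}

\end{document}
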